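\documentclass[10pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{Global-EDF Schedulability on Identical Multiprocessors Is Undecidable When One Period Has a Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the preemptive global-EDF scheduling of independent periodic constrained-deadline tasks with offsets on identical multiprocessors. When all parameters are known integers, a bounded simulation decides schedulability. We prove that, in continuous time, no exact test exists once the constant period of a \emph{single} task is only known to lie in an interval $[T,T+\varepsilon]$, however small $\varepsilon>0$ is. The same holds when a single task is sporadic and the others are periodic. Both results hold for a fixed (large) number of tasks and of processors, and for systems that are schedulable with their nominal periods. Consequently, neither problem has a computable feasibility interval or can be confined to a computable time grid. In contrast, both problems are decidable under global fixed task priorities.
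\end{abstract}

\section{Introduction}\label{sec:intro}

Periodic tasks model the recurring activities of hard real-time systems. A schedulability test is \emph{exact} if it accepts precisely the task systems that never miss a deadline. The classical route to such a test is a \emph{feasibility interval}, a computable prefix of the schedule from which the verdict can be read. For Earliest Deadline First (EDF) on one processor (CPU), it is enough to examine two hyperperiods after the largest offset $O_{\max}$~\cite{LM80}. Goossens and Meumeu Yomsi~\cite{GM10} refuted Leung's extension of this fact to global-EDF on identical CPUs~\cite{Leung89}. They exhibited four tasks whose schedule is still changing after $42$ hyperperiods. They also proved that simulating up to $O_{\max}+(\sum_i C_i+1)P$ gives an exact test, where the $C_i$ are the execution times and $P$ is the hyperperiod.

That proof counts clock ticks, and it needs every period to be known exactly. However, a task triggered by an external device follows the oscillator of that device, so its period is only known within a tolerance. Testing the shortest period is not safe, because lengthening a period can cause a deadline miss on a multiprocessor. One would therefore like an exact test that covers every period in the tolerance. We show that there is none. The long transients found in~\cite{GM10} mean that a global-EDF schedule carries information across many hyperperiods, and this memory turns out to be enough to run an arbitrary computation.

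\paragraph{Related work.} Feasibility intervals for global Fixed-Task-Priority (FTP) schedulers are due to Cucu and Goossens~\cite{CG06}. Intervals for Fixed-Job-Priority (FJP) schedulers and for more general schedulers appear in~\cite{GM10,NMG13,GGC16}. Sporadic tasks with integer release times can be analyzed by finite-state search~\cite{BC07,GGL13,BM12}. All of these results work in discrete time. Sun and Lipari~\cite{SL16} give an exact continuous-time analysis of sporadic tasks under global FTP. Anomalies caused by longer periods are described in~\cite{AJ00}.

The closest undecidability results that we know concern much richer models. In those of Fersman et al.~\cite{FKPY07} and Kr\v{c}\'al, Stigge and Yi~\cite{KSY07}, timed automata release the jobs. Those of Alur, Henzinger and Vardi~\cite{AHV93} concern timed automata with parameters. In our setting no automaton controls the releases, and no release depends on the schedule.

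We borrow several ideas. Multi-server queues sort their workloads~\cite{KW55}. Comparator circuits that cannot copy a wire were studied in~\cite{MS92}. Carrying a value together with its negation is the standard dual-rail encoding. Shrinking a simulated configuration at every step is a known device for hybrid automata~\cite{BDG11}.

\paragraph{This research.} We fix a universal counter machine and turn each of its inputs into a periodic constrained-deadline task system with integer parameters and one distinguished task $\tau_0$. The numbers of tasks and of identical CPUs are constants, and the system is schedulable by global-EDF with its nominal periods.
\begin{itemize}
\item If the machine does not halt, no deadline is missed even when $\tau_0$ is sporadic with real release times.
\item If the machine halts, arbitrarily small constant increases of the period of $\tau_0$ cause a deadline miss.
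\end{itemize}
Hence exact analysis is impossible with one uncertain period, and also with one sporadic task among periodic ones. To our knowledge, these are the first undecidability results for independent periodic tasks under global-EDF on identical CPUs. Both questions are decidable for FTP, so the two classes of schedulers differ in what can be verified about them at all.

\paragraph{Paper organization.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:defs} collects definitions and tools. Section~\ref{sec:main} gives the construction and ends with the main theorem and its consequences. Section~\ref{sec:concl} discusses its limits.

\section{System model}\label{sec:model}

Time is continuous. The task parameters given as input are integers.

\subsection{Task specifications}

A system $\tau=\{\tau_0,\tau_1,\dots,\tau_n\}$ consists of independent sequential tasks. Task $\tau_i=(O_i,C_i,D_i,T_i)$ has an offset, a worst-case execution time (WCET), a relative deadline and a period, with $C_i\le D_i\le T_i$. For $i\ge1$, it releases a job at each time $O_i+kT_i$, $k=0,1,\dots$ The job needs at most $C_i$ units of execution and must complete within $D_i$ time units.

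Only the releases of $\tau_0$ are uncertain. We say that $\tau_0$ has \emph{drift} $\delta\ge0$ if it releases its jobs at the times $O_0+k(T_0+\delta)$. A \emph{sporadic pattern} is any sequence of real release times that are at least $O_0$ and at least $T_0$ apart. Every drift gives a sporadic pattern. The values $C_0$ and $D_0$ do not depend on the pattern.

\subsection{Scheduler specifications}

There are $m$ identical CPUs, and preemptions and migrations are free. At each instant, global-EDF runs the $m$ active jobs with the earliest absolute deadlines, or all active jobs if there are fewer. Ties are broken by task index; our construction does not depend on this choice. A global FTP scheduler works in the same way but ranks jobs by a fixed order on their tasks. Unless stated otherwise, the scheduler is global-EDF.

\section{Definitions and properties}\label{sec:defs}

\begin{definition}[Schedulability]
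Let $\varepsilon>0$. A system is \emph{$\varepsilon$-drift-schedulable} if it meets all deadlines for every drift $\delta\in[0,\varepsilon]$. It is \emph{sporadic-schedulable} if it meets all deadlines for every sporadic pattern of $\tau_0$.
\end{definition}

\begin{lemma}[Predictability~\cite{HL94,CG10}]\label{lem:pred}
Under preemptive work-conserving scheduling with fixed job priorities on identical CPUs, reducing execution times, possibly to zero, delays the completion of no job.
\end{lemma}

We therefore assume from now on that every job executes for its WCET.

\begin{lemma}[Minsky~\cite{Minsky67}]\label{lem:minsky}
There is a deterministic two-counter machine $\U$ for which it is undecidable, given $x\in\mathbb N$, whether $\U$ halts when started with counters $(x,0)$. Each instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the outcome.
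\end{lemma}

\begin{lemma}[Finite job sets]\label{lem:finite}
Fix finitely many jobs with rational execution times and relative deadlines. Under global-EDF or FTP, the set of vectors of release times that cause a deadline miss is effectively definable in the decidable theory of $(\mathbb R,+,<,1)$. Under FTP this set is open.
\end{lemma}

\begin{proof}
Enumerate the possible orders of the releases, deadlines and completions. Each order determines which jobs run between consecutive events, so the schedule is described by linear constraints.

Under fixed priorities, a job runs during the first instants after its release at which fewer than $m$ higher-priority jobs run. By induction on the priority, its set of running instants varies continuously in measure with the release times. Receiving less than the WCET by the deadline is thus an open condition.
\end{proof}

\begin{definition}[Circuit]
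A \emph{circuit} is an acyclic network whose wires carry real numbers. Each wire is either an output or is consumed by exactly one gate. A \emph{constant} gate produces a rational number. An \emph{addition} consumes two values and produces their sum. A \emph{comparison} consumes two values and produces their minimum and their maximum. A \emph{drop} consumes one value.
\end{definition}

Every output of a circuit is a nondecreasing function of its inputs. A circuit can sort, and it can clip a value to a constant interval, but it cannot copy or negate a value. We write $[X]_A$ for $X$ clipped to $[-A,A]$, and $X^+$ for $\max(X,0)$.

A bit $b\in\{0,1\}$ is \emph{represented with amplitude $A$} by two wires carrying $Ab$ and $-Ab$. Circuits can perform the following two operations on it.
\begin{itemize}
\item[$\triangleright$] \emph{Cutting.} For a rational $A'\in[0,A]$ we have $\min(Ab,A')=A'b$ and $\max(Ab,A')-A'=(A-A')b$, and symmetrically for $-Ab$. So one representation yields several, with any rational amplitudes of sum at most $A$.
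\item[$\triangleright$] \emph{Switching.} Sort the three values $X$, $Ab$, $-Ab$. The median is $[X]_{Ab}$, and the other two add up to $X-[X]_{Ab}$. If $|X|\le A$, these two results are $bX$ and $(1-b)X$.
\end{itemize}

\section{Undecidability of exact schedulability}\label{sec:main}

Two observations show what the construction has to exploit and what it has to overcome.

\paragraph{Observation 1.} FTP schedules have a bounded memory, a fact that also underlies~\cite{CG06,SL16}. This makes both of our problems decidable for FTP.

\begin{proposition}\label{prop:ftp}
Under global FTP, sporadic-schedulability is decidable, and so is $\varepsilon$-drift-schedulability for rational $\varepsilon>0$.
\end{proposition}

\begin{proof}
Let $\Delta=\sum_iD_i$, let $O_{\max}=\max_i O_i$, and let $P$ be the hyperperiod of $\tau_1,\dots,\tau_n$. Discarding late jobs at their deadlines does not change whether some deadline is missed. With that convention, induction on the priority shows that the execution of a job depends only on the jobs released in the $\Delta$ time units before its deadline. So if a miss occurs, the jobs of one window of length $\Delta$ already cause a miss on their own.

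Shift this window by a multiple of $P$ and use Lemma~\ref{lem:pred}. Then a miss occurs in a finite set of the following form: the jobs of $\tau_1,\dots,\tau_n$ released in $I=[O_{\max},O_{\max}+P+\Delta]$, together with $\lceil\Delta/T_0\rceil+1$ jobs of $\tau_0$, the first released in $I$. The gaps between the latter are at least $T_0$ in the sporadic case. In the drift case they all equal $T_0+\delta$ for some $\delta\in[0,\varepsilon]$. By Lemma~\ref{lem:finite}, we can decide whether such a set with a miss exists.

Conversely, such a set gives a miss of the whole system. In the sporadic case this follows from Lemma~\ref{lem:pred}. In the drift case, openness lets us take $\delta$ irrational. The releases of $\tau_0$ are then dense modulo $P$, so openness and Lemma~\ref{lem:pred} again give a miss.
\end{proof}

\paragraph{Observation 2.} Under global-EDF, the delay of a job stores a real number that can be passed on forever. Waiting jobs take CPUs in the order in which these become free, which sorts delays. A preempted job accumulates delays, which adds them. But a delay is never duplicated, whereas a step of $\U$ reads each register several times.

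We obtain copies by dividing. The drift of $\tau_0$ supplies small transfers that spread a number over $K$ almost equal piles, so the simulated configuration shrinks by a factor $K$ at each step. Any unevenness of the piles is charged to a credit, which prevents irregular releases from faking a halting computation.

\subsection{A program that gains credit only if $\U$ halts}

Encode a configuration of $\U$ as a vector $v\in\mathbb R^d$. It has one coordinate $u_q$ per state, equal to $1$ for the current state and $0$ otherwise, followed by the two counters. Suppose that state $q$ tests a counter $\alpha$. Then $\min(u_q,\alpha)$ indicates that its positive branch is taken, and $u_q-\min(u_q,\alpha)$ indicates that its zero branch is taken. Summing such indicators gives a map $G$ that sends each non-halting configuration to its successor. The halting state contributes no term. The map $G$ is built from the coordinates and $0$ by $+$, $-$ and $\min$, so $G(tv)=tG(v)$ for $t\ge0$.

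Write $\hat v=(v,-v)$ and call its $2d$ coordinates \emph{rails}. Pushing all negations down to the variables gives formulas $F_1,\dots,F_{2d}$ in the rails, using only $+$, $\min$, $\max$ and $0$, such that $F_i(\hat v)$ is rail $i$ of $G(v)$. Let $F_0$ be the single variable $u_{\mathrm{halt}}$. We will give different values to different occurrences of a rail, and we use the following evident property.
\begin{quote}
$(\ast)$ If the leaves of one of these formulas change by $\eta_1,\eta_2,\dots$, then its value increases by at most $\sum\eta_j^+$ and changes by at most $\sum|\eta_j|$.
\end{quote}
Let $L\ge1$ bound the total number of occurrences of any one rail in $F_0,\dots,F_{2d}$. Put
\[
K=L(L+1),\qquad M=2dK.
\]
Let $v_0$ be the initial configuration on input $x$, divided by $2(x+1)$, and let $v_{k+1}=G(v_k)/K$. A counter grows by at most one per step and $K\ge2$, so all coordinates of all $v_k$ lie in $[0,1/2]$.

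The program keeps $K$ \emph{piles} $y_{i,1},\dots,y_{i,K}\in[-1,1]$ for each rail $i$, a \emph{credit} $c\in[-M,M]$, and two bits $e,f$. Initially every pile is $-1$, $c=-M$ and $e=f=0$. It proceeds in \emph{frames}. In each frame it reads a bit $s$ and, for each rail, two reals $g_i,g_i'$ with $g_i+g_i'\le0$. It then executes the following lines.
\begin{enumerate}
\item \emph{Control.} Let $\sigma=f(1-s)$ and $\rho=e(1-s)$. Set $f\leftarrow s$ and $e\leftarrow s(1-e)$.
\item \emph{Balance.} Sort the piles of each rail $i$ in nondecreasing order. Add $[g_i]_s$ to $y_{i,1}$ and $[g_i']_s$ to $y_{i,K}$.
\item \emph{Step.} If $\sigma=1$, evaluate $F_0,\dots,F_{2d}$, giving each occurrence of rail $i$ a different one of the piles $y_{i,2},\dots,y_{i,L+1}$. Add $F_0+\sum_i y_{i,1}$ to $c$. Replace the piles of each rail $i$ by $(F_i,0,\dots,0)$.
\item \emph{Restart.} If $\rho=1$, set $c\leftarrow0$ and replace the piles of each rail $i$ by $(\hat v_{0,i},0,\dots,0)$.
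\item \emph{Clip.} For each pile $y$, add $\min(y+1,0)$ to $c$ and set $y\leftarrow[y]_1$. Finally set $c\leftarrow[c]_M$.
\end{enumerate}
A \emph{run} is a maximal sequence of consecutive frames with $s=1$. A step takes place in the first frame after each run. A restart follows it if the run had odd length. The piles are sorted whenever a step takes place, because $s=0$ in that frame.

\begin{lemma}[Soundness]\label{lem:sound}
If $\U$ does not halt on $x$, then $c\le0$ after every frame, whatever the program reads.
\end{lemma}

\begin{proof}
Define the excess of the piles over a vector $v$ by
\[
\ex(y,v)=\sum_{i=1}^{2d}\Big(\sum_{j=1}^Ky_{i,j}-\hat v_i\Big)^+ .
\]
We show that $c+\ex(y,v)\le0$ always holds for some $v\in R=\{0,v_0,v_1,\dots\}$.

Initially it holds with $v=0$. Line~2 increases the sum of no rail, since $g_i+g_i'\le0$ implies $[g_i]_s+[g_i']_s\le0$. After a restart it holds with $v=v_0$. In line~5, raising a pile by some amount lowers $c$ by the same amount, and lowering a value is harmless. If $c$ is raised to $-M$, the inequality holds with $v=0$, because $\ex(y,0)\le M$.

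It remains to treat a step. Let $v'=G(v)/K\in R$ and $\eta_{i,j}=y_{i,j}-\hat v_i/K$. At the point $\hat v/K$ we have $F_i=\hat v'_i$ for $i\ge1$, and $F_0=0$ because $\U$ does not halt. Also $\sum_i\hat v_i=0$. By $(\ast)$, the new credit plus the new excess over $v'$ is at most
\[
c+\sum_{i=1}^{2d}\Big(\eta_{i,1}+\sum_{j=2}^{L+1}\eta_{i,j}^+\Big).
\]
So it suffices to prove, for any $\eta_1\le\dots\le\eta_K$, that
\[
\eta_1+\sum_{j=2}^{L+1}\eta_j^+\le\Big(\sum_{j=1}^K\eta_j\Big)^+ .
\]
If $\eta_{L+1}\le0$, the left side is $\eta_1\le0$. Otherwise it is at most
\[
\eta_1+L\eta_{L+1}=\frac{L\eta_1+L^2\eta_{L+1}}{L}\le\frac1L\sum_{j=1}^K\eta_j ,
\]
because the first $L$ terms are at least $\eta_1$ and the other $L^2$ terms are at least $\eta_{L+1}$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Suppose that $\U$ halts on $x$ after $k_*$ steps, and let $\delta>0$ be sufficiently small. Start the program with $e=f=0$ and with any piles and credit in their ranges. Assume that $(g_i,g_i')=(\delta,-\delta)$ for all $i$ whenever $s=1$. Assume also that the first run has odd length and that the next $k_*+1$ runs have even lengths of at least $3K/\delta$. Then $c>0$ after the frame that follows the last of these runs.
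\end{lemma}

\begin{proof}
Consider first one rail during one of the even runs. Suppose that its piles and their sum start in $[-1,1]$, and that $\delta\le1/4$. Each frame moves $\delta$ from a largest pile to a smallest one. Call the difference between these two piles the \emph{spread}.

If the spread is at least $\delta$, the new piles stay within the old range. Otherwise the new spread is at most $2\delta$. So a spread of at most $2\delta$ persists. While the spread exceeds $2\delta$, the maximum falls by at least $\delta$ every $K$ frames. Indeed, if $\mu$ is the maximum at the start of these frames, each of them leaves both modified piles at most $\mu-\delta$. The spread is therefore at most $2\delta$ after $K(2/\delta+1)\le3K/\delta$ frames. The mean lies in $[-1/2,1/2]$, so no pile is clipped and the sum is preserved.

The odd run ends with a restart, and each even run ends with a step and no restart. Let $E_k$ be the $\ell_1$ distance between the vector of rail sums and $\hat v_k$, after $k$ of these steps. Then $E_0=0$. At the next step, every pile of rail $i$ is within some $\epsilon_i$ of $\hat v_{k,i}/K$, where $\sum_i\epsilon_i\le E_k/K+4d\delta$. By $(\ast)$ and $K\ge2L$,
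\[
E_{k+1}\le L\sum_i\epsilon_i\le E_k/2+4dL\delta .
\]
Inductively, $E_k\le8dL\delta$ and $\sum_i\epsilon_i\le8d\delta$. For small $\delta$ the rail sums thus stay in $[-1,1]$, as the first paragraph requires, and no pile is clipped.

The step taken from $v_k$ adds at least $F_0(\hat v_k)/K-16d\delta$ to the credit. After the step from $v_{k_*}$ we therefore have
\[
c\ge\frac1{2(x+1)K^{k_*+1}}-16d(k_*+1)\delta>0 .\qedhere
\]
\end{proof}

\subsection{The program as a circuit}

We store $e$ and $f$ with a constant amplitude $A_1$. The \emph{state wires} are the piles, the credit and the four wires of these two bits. Their \emph{ranges} are $[-1,1]$ for a pile, $[-M,M]$ for the credit, and $[0,A_1]$ and $[-A_1,0]$ for the two wires of a bit.

\begin{lemma}\label{lem:circuit}
There are constants $A_1$ and $A_0$ such that, for every integer $A\ge A_0$, one can construct a circuit with the following properties. Its inputs are the state wires, two wires $(s_+,s_-)$, and the $g_i,g_i'$. Its outputs are the new state wires.
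\begin{enumerate}
\item[(i)] If $e$ and $f$ are correctly represented and $(s_+,s_-)=(As,-As)$, it executes one frame of the program.
\item[(ii)] Its outputs lie in their ranges for all inputs.
\item[(iii)] If $(s_+,s_-)=(0,0)$, its outputs represent $e=f=0$, whatever the old state wires carry.
\end{enumerate}
The network does not depend on $x$. Only its constants do, and they are bounded independently of $x$.
\end{lemma}

\begin{proof}
Switch both wires of $e$ by $s$, with amplitude $A_1$. This gives representations of $se$ and of $\rho$. The new $e$ is represented by $A_1s+(-A_1se)$ and $-A_1s+A_1se$, using a further copy of $s$. Switch $f$ in the same way to obtain $\sigma$, drop $sf$, and take a copy of $s$ as the new $f$. A switch with controls $(0,0)$ has median $0$, which gives (iii).

Line~2 uses sorting, and medians with copies of $s$ of amplitude $1$.

For line~3, switch each pile $y$ by $\sigma$. Feed the parts $\sigma y$ to the formulas and to $c$ as prescribed, dropping those that are unused. Each is used at most once. Add the result $F_i$ to $(1-\sigma)y_{i,1}$. If $\sigma=0$, all formulas evaluate to $0$ and nothing changes.

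For line~4, switch the piles and the credit by $\rho$ and keep only the parts multiplied by $1-\rho$. Then add $\rho\hat v_{0,i}$ to $y_{i,1}$. This value is one wire of a copy of $\rho$ of amplitude $|\hat v_{0,i}|$.

For line~5, compare $y$ with $-1$, add the minimum plus $1$ to $c$, and clip the maximum. Finally clip every state wire to its range, which gives (ii).

Every pile or credit that is switched is bounded by a constant that depends only on $\U$. So a constant $A_1$ suffices to cut all the copies of $\sigma$ and $\rho$. Then a constant $A_0$ suffices to cut all the copies of $s$.
\end{proof}

\subsection{The circuit as a task system}\label{sec:tasks}

We use rational parameters and scale them to integers at the end.

\paragraph{Constants.} Let $H=8d+6$, fix an integer $\ell\ge\max(A_0,4KH)$, and let $C=2\ell$. Take the circuit of Lemma~\ref{lem:circuit} with $A=\ell$. Extend it so that it computes its inputs from \emph{readings} $z_1,z_2,z_3\in[0,C]$ and $z_{i,1},z_{i,2}\in[0,2C]$, for $1\le i\le 2d$, as follows:
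\begin{equation}\label{eq:inputs}
s_+=\min(z_2,\ell),\qquad s_-=\min(z_1+z_3,\ell)-\ell,\qquad g_i=z_{i,2}-C,\qquad g_i'=z_{i,1}-C .
\end{equation}
Call the result $\Gamma$. Choose the following constants in order, all independent of $x$.
\begin{itemize}
\item $B$ is an integer such that all wires of $\Gamma$ stay in $(-B,B)$ when the readings and state wires are in their ranges.
\item $m$ is the number of wires of $\Gamma$ plus $4$.
\item $\Lambda$ is a multiple of $\ell$ with $\Lambda\ge20\ell$ and $\Lambda\ge4B(m+1)$, and $a=3\Lambda/4$.
\item $T=N\Lambda$, where the integer $N\ge6$ exceeds the number of gates of $\Gamma$, and $P=HT$.
\end{itemize}
The distinguished task is $\tau_0=(0,C,T,T)$.

Time is divided into \emph{frames} of length $P$, and these into \emph{rounds} of length $\Lambda$. We list the jobs of the first frame. Each of them is the first job of its own task of period $P$.

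In the last $T$ time units of a frame, the gates of $\Gamma$ are evaluated in topological order, one per round. Every other round is \emph{plain} and only passes the current values on. The last round of the frame is plain.

\paragraph{Rounds.} We measure time from the start of the round. Suppose that $w$ values enter it. Each value $X$ is held by an \emph{incoming job}. This job has a \emph{position} $p\le w$ fixed in advance, a deadline of at most $\Lambda$, and remaining execution time $2Bp+X$ at time $0$. It is either a carrier of the previous round, or a probe (both defined below), or the job of a constant gate. The last kind is released at time $0$, with WCET $2Bp+X$ and deadline $\Lambda/2$.

A \emph{blocker} on an interval $[t,t')$ is a job with release time $t$, deadline $t'$ and WCET $t'-t$. We place $m-w$ blockers on $[0,\Lambda/2)$. At time $0$ we also release \emph{carriers} $J_1,J_2,\dots$, where $J_p$ has deadline $3\Lambda/2+p$.

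Incoming jobs and blockers have priority over the carriers. At most $m$ of them are ever active together, so they always run. The incoming job holding $X$ at position $p$ thus completes at time $2Bp+X<\Lambda/2$. The carriers take the freed CPUs in the order $J_1,J_2,\dots$ Name the entering values $X_1,\dots,X_w$ so that the operands of the gate come last.
\begin{itemize}
\item[$\triangleright$] \emph{Plain round or constant.} Value $X_p$ has position $p$, and there are $w$ carriers. Then $J_p$ starts at $2Bp+X_p$.
\item[$\triangleright$] \emph{Drop.} As in a plain round, but $J_w$ is omitted.
\item[$\triangleright$] \emph{Comparison.} As in a plain round, but $X_{w-1}$ and $X_w$ both have position $w-1$. Then $J_{w-1}$ starts at $2B(w-1)+\min(X_{w-1},X_w)$, and $J_w$ starts at $2B(w-1)+\max(X_{w-1},X_w)$.
\item[$\triangleright$] \emph{Addition.} As in a plain round, but $J_w$ is omitted and one more blocker is placed on $[2Bw-B,\Lambda/2)$. When it arrives, $J_1,\dots,J_{w-1}$ have started and the last incoming job is still running. It therefore preempts $J_{w-1}$, which resumes at $2Bw+X_w$. In total, $J_{w-1}$ loses $2B(w-1)+B+X_{w-1}+X_w$ time units.
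\end{itemize}
In every case, each carrier runs for the whole round except for a time $\omega+Y$. Here $\omega$ is a known constant and $Y$ is the value that the carrier should pass on. We give it the WCET $\Lambda-\omega+2Bp'$, where $p'$ is its position in the next round. It then enters that round with remaining execution time $2Bp'+Y$, as required.

In the second half of the round, only the carriers remain, and there are at most $m-4$ of them. We add blockers so that exactly $\kappa$ CPUs are left over, where the \emph{capacity} $\kappa\in\{0,\dots,4\}$ is a prescribed step function of time. Unless stated otherwise, $\kappa=4$.

Two rounds of each frame are adjusted.
\begin{itemize}
\item In the first round, only the state wires enter. Carrier $J_p$ is released at $2Bp+\lambda_p$ instead of $0$, where $\lambda_p$ is the lower end of the range of its wire. Its absolute deadline and its WCET are unchanged. This has no effect on the carriers after the first frame, since $X_p\ge\lambda_p$. In the first frame there are no incoming jobs, so $J_p$ starts at its release and the wire is initialized to $\lambda_p$.
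\item In the last round, the credit has position $1$, and the deadline of $J_1$ is moved forward to $\Lambda+2Bp'$. This changes no priority in that round. We call $J_1$ the \emph{test job}. It completes at $\Lambda+2Bp'+c$, so it misses its deadline exactly when $c>0$.
\end{itemize}

\paragraph{Stations.} The readings come from $2d+1$ \emph{stations}. Station $i$, for $0\le i\le2d$, starts at time $S=(4i+1)T$ of the frame and lasts $4T$. All its rounds are plain.

A station releases two or three \emph{probes} at time $S$. Each probe has a prescribed \emph{last round}, in which it is an incoming job with some position $p$. Its deadline lies in the last quarter of that round. Before that round it runs only on left-over CPUs. Its WCET is $2Bp$ plus the execution it would receive on those CPUs if $\tau_0$ were absent. The part of this execution that it loses because of $\tau_0$ is its \emph{reading}. The probe therefore enters its last round holding its reading as a value. The capacities below apply to second halves of rounds.
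\begin{itemize}
\item[$\triangleright$] \emph{Station $0$} has probes $Q_1,Q_2,Q_3$, with readings $z_1,z_2,z_3$ and deadlines
\[
S+T+a,\qquad S+T+a+\ell,\qquad S+2T+a .
\]
Let $V=[S,S+T)$. In the first round of $V$, the capacity is $0$ until $S+a+\ell$, then $1$ for $C$ time units, and then $2$ for $C$ time units. This fits in the round because $\Lambda\ge20\ell$. Everywhere else in $V$ the capacity is $3$.
\item[$\triangleright$] \emph{Station $i\ge1$} has two probes, with readings $z_{i,1},z_{i,2}$ and deadlines $S+3T+a$ and $S+3T+a+\ell$. Let $V=[S,S+2T)$ and $W=[S+b,S+b+T)$, where $b=a+3\ell/2$. The capacity is $1$ in $W$ and $2$ in $V\setminus W$.
\end{itemize}
This completes the task system. All relative deadlines are less than $4T<P$, and the number of tasks does not depend on $x$.

\begin{lemma}\label{lem:faithful}
For every sporadic pattern of $\tau_0$, each frame evaluates $\Gamma$ on its readings and on the state wires left by the previous frame. The state wires start at the lower ends of their ranges. Only test jobs can miss deadlines, and a test job does so exactly when the new credit is positive. Moreover, the following hold in every frame.
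\begin{enumerate}
\item[(i)] The readings are nonnegative, with $z_2\in\{0,C\}$, $z_1+z_2+z_3\le C$ and $z_{i,1}+z_{i,2}\le2C$.
\item[(ii)] Let $S$ be the start of station $0$. If $\tau_0$ has a release in $(S+a,S+a+\ell)$, then $z_2=C$. If it has none in $[S+a,S+a+\ell]$, then $z_2=0$.
\item[(iii)] If $\tau_0$ has drift $\delta\le1$, then $z_1+z_2+z_3\ge C-\delta$. If in addition $z_2=C$, then $z_{i,1}=C-\delta$ and $z_{i,2}=C+\delta$ for all $i\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on the rounds. The hypothesis is that the incoming jobs hold the intended values, and that any job of $\tau_0$ pending at the start of a round was released at most $2\Lambda$ earlier. Since $T\ge6\Lambda$, at most one job of $\tau_0$ is then active during the round.

\emph{Priorities.} Measure time from the start of the round. Incoming jobs, blockers and carriers have deadlines of at most $3\Lambda/2+m<7\Lambda/4$. A probe that has not reached its last round has a deadline of at least $7\Lambda/4$. An active job of $\tau_0$ has a deadline of at least $T-2\Lambda\ge4\Lambda$. So these probes and $\tau_0$ only use left-over CPUs, and the round behaves as described above. Within a station no CPU is left over in the first half of a round, because the $m-w$ blockers and the $w$ carriers are all active.

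\emph{Progress of $\tau_0$.} Call a round \emph{ordinary} unless it is the first round of station $0$. In the second half of an ordinary round, an active job of $\tau_0$ always runs. There are three cases.
\begin{itemize}
\item Outside the windows $V$, the capacity is $4$ and there are at most three probes.
\item In the window $V$ of station $0$, the capacity is $3$. The job has a deadline before $S+2T$, so it has priority over $Q_3$.
\item In the window $V$ of another station, the capacity is positive. The job has a deadline before $S+3T$, so it has priority over both probes.
\end{itemize}
Of any two consecutive rounds one is ordinary, and $C\le\Lambda/2$. This preserves the hypothesis on $\tau_0$ and shows that $\tau_0$ meets its deadlines.

It also shows that, by the end of an ordinary round, $\tau_0$ has received exactly as much execution as if each of its jobs had run without interruption from its release. Both ends of each window $V$ are ends of ordinary rounds. Hence $\tau_0$ executes for at most $C$ in a window $V$ of length $T$, and for at most $2C$ in one of length $2T$. With drift $\delta$, uninterrupted execution gives exactly $C$ in each interval of length $T+\delta$. So it gives at least $C-\delta$ in a window of length $T$.

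\emph{Sums of readings.} Outside $V$, the task $\tau_0$ delays no probe. Inside $V$, there are at least as many probes as left-over CPUs, so $\tau_0$ displaces exactly one probe whenever it runs. The readings of a station therefore add up to the execution of $\tau_0$ in $V$. This proves the inequalities in (i) and (iii). In particular the readings lie in their ranges, which preserves the hypothesis on the incoming jobs.

\emph{The reading $z_2$.} At capacity $3$, the lowest-priority job is $Q_3$. So $Q_2$ can be displaced only in the interval of capacity $2$. Suppose that a job of $\tau_0$, released at time $r$, is active in that round. Its deadline is $r+T$.
\begin{itemize}
\item If it has priority over $Q_1$, then $r\le S+a$. It completes by the end of the interval of capacity $1$, and $z_2=0$.
\item If its priority is between those of $Q_1$ and $Q_2$, then $S+a\le r\le S+a+\ell$. It receives no execution before the interval of capacity $2$, and it displaces $Q_2$ throughout that interval. So $z_2=C$.
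\item If $Q_2$ has priority over it, then $r\ge S+a+\ell$ and $z_2=0$.
\end{itemize}
This proves (ii) and completes (i).

\emph{The other readings.} In station $i\ge1$, the task $\tau_0$ displaces the first probe in $W$ and the second probe in $V\setminus W$. Suppose that the drift is $\delta\le1$ and that $z_2=C$. Measured from the start of station $0$, a release occurs in $[a,a+\ell]$. Measured from the start of station $i$, there are then releases at $\theta$ and $T+\theta+\delta$, where
\[
a\le\theta\le a+\ell+4i\delta .
\]
Since $H\delta<\ell/2$, we have $a\le\theta<\theta+\delta<b<\theta+C$. Both jobs run without interruption in second halves of rounds, and no other job of $\tau_0$ runs in $V$. Their execution in $W$ is
\[
(\theta+C-b)+(b-\theta-\delta)=C-\delta ,
\]
and their execution in $V\setminus W$ is $C+\delta$. This completes (iii).

Finally, blockers always run, and every incoming job completes in the first half of its round. So only test jobs can be late.
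\end{proof}

\subsection{The bits produced by a drift}

Define the bit of a frame as $s=z_2/C$. We now show that suitable drifts produce the runs required by Lemma~\ref{lem:complete}.

\begin{lemma}\label{lem:runs}
For every $k_*\in\mathbb N$ and $\varepsilon>0$, there is a nonempty open interval of drifts $\delta\in(0,\varepsilon)$ with the following property. The bits contain a $0$, then a run of odd length, and then $k_*+1$ consecutive runs of even lengths of at least $3K/\delta$.
\end{lemma}

\begin{proof}
Take $\delta<1$. In frame $\nu\ge0$, station $0$ starts at $S=(\nu H+1)T$. Measured from $S$, the releases of $\tau_0$ occur at the times $(\nu H+1)\delta-j(T+\delta)$, for integers $j\le \nu H+1$. Put
\[
\xi_j=\frac{a-\delta+j(T+\delta)}{H\delta},\qquad I_j=\Big(\xi_j,\ \xi_j+\frac{\ell}{H\delta}\Big).
\]
By Lemma~\ref{lem:faithful}(ii), $s=1$ if $\nu$ lies in some $I_j$, and $s=0$ if $\nu$ lies in the closure of none. The gaps between these intervals are longer than $1$.

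Choose an irrational $\eta>0$ with $(k_*+2)\eta T/\ell<1/(2H)$. For a large integer $q$, define $\delta$ by
\[
\frac{\ell}{H\delta}=2q+\eta .
\]
If $\xi_j$ lies in $(-\eta,0)$ modulo $1$, then $I_j$ contains $2q+1$ integers. If $\xi_j$ lies outside $[-\eta,0]$ modulo $1$, then $I_j$ contains $2q$ integers. In both cases neither endpoint of $I_j$ is an integer.

Since $T/\ell$ is an integer greater than $1$,
\[
\xi_{j+1}-\xi_j\equiv\zeta \pmod 1,\qquad\text{where }\zeta=\frac1H+\frac{\eta T}{\ell}.
\]
The number $\zeta$ is irrational, so some $\xi_{j_0}$ with $j_0\ge1$ lies in $(-\eta,0)$ modulo $1$. For $1\le j\le k_*+1$, the distance from $j\zeta$ to the nearest integer exceeds $\eta$. Indeed, this distance equals $j\eta T/\ell$ if $H$ divides $j$, and it is at least $1/H-j\eta T/\ell$ otherwise. Hence $\xi_{j_0+1},\dots,\xi_{j_0+k_*+1}$ all lie outside $[-\eta,0]$ modulo $1$.

We obtain a run of length $2q+1$, preceded by a $0$ and followed by $k_*+1$ runs of length $2q$. Moreover $2q>4K/\delta-1>3K/\delta$, and $\delta\to0$ as $q\to\infty$. The finitely many endpoints involved are not integers and depend continuously on $\delta$. So the same runs occur for all nearby drifts.
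\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are constants $n$ and $m$ and an algorithm that maps each $x\in\mathbb N$ to a constrained-deadline system $\tau(x)=\{\tau_0,\dots,\tau_n\}$ with integer parameters, in which $T_1=\dots=T_n$ is a multiple of $T_0$. Under global-EDF on $m$ identical CPUs in continuous time, the following hold.
\begin{enumerate}
\item[(a)] With drift $0$, all deadlines are met.
\item[(b)] If $\U$ does not halt on $x$, then $\tau(x)$ is sporadic-schedulable.
\item[(c)] If $\U$ halts on $x$, then for every $\varepsilon>0$ there is a nonempty open interval of drifts in $(0,\varepsilon)$, each of which causes a deadline miss.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the system of Section~\ref{sec:tasks} and fix a sporadic pattern. By \eqref{eq:inputs} and Lemma~\ref{lem:faithful}(i), every frame satisfies
\[
s_+=\ell s,\qquad s_-\le-\ell s,\qquad g_i+g_i'\le0 .
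\]
For the second relation, note that $s=1$ forces $z_1=z_3=0$.

Compare the schedule with the program run on the same $s,g_i,g_i'$. The state wires start at the lower ends of their ranges, so they are at most the representation of the initial state of the program. Circuits are monotone. By Lemma~\ref{lem:circuit}(i) and induction on the frames, the credit in the schedule never exceeds the credit of the program. Lemmas~\ref{lem:sound} and~\ref{lem:faithful} now give (b).

With drift $0$, all releases of $\tau_0$ are multiples of $T$, so $s=0$ in every frame. The credit of the program then stays at $-M$, which gives (a).

For (c), let $\U$ halt after $k_*$ steps. Take $\delta\le1$ from Lemma~\ref{lem:runs}, small enough for Lemma~\ref{lem:complete}. By Lemma~\ref{lem:faithful}(iii), $s=0$ implies $z_1+z_3\ge C-\delta\ge\ell$. So $(s_+,s_-)=(\ell s,-\ell s)$ in every frame. Also $(g_i,g_i')=(\delta,-\delta)$ whenever $s=1$.

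Consider the frame with $s=0$ that precedes the odd run. By Lemma~\ref{lem:circuit}(ii) and (iii), after this frame the wires represent a state of the program with $e=f=0$. From then on the schedule executes the program exactly. By Lemma~\ref{lem:complete} the credit becomes positive, and a test job misses its deadline.

Finally, multiply all parameters by a common denominator. This only changes the unit of time and preserves (a)--(c). The inequalities $C_i\le D_i$ follow from (a).
\end{proof}

\begin{corollary}[No exact test]\label{cor:undec}
Consider global-EDF in continuous time, with the fixed numbers of tasks and of identical CPUs of Theorem~\ref{thm:main}. Each of the following is undecidable, even for systems known to be schedulable with drift $0$:
\begin{enumerate}
\item[(i)] $\varepsilon$-drift-schedulability, for any fixed $\varepsilon>0$;
\item[(ii)] the existence of some $\varepsilon>0$ for which the system is $\varepsilon$-drift-schedulable;
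\item[(iii)] sporadic-schedulability.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\tau(x)$ has each of these properties exactly when $\U$ does not halt on $x$. Apply Lemma~\ref{lem:minsky}.
\end{proof}

\begin{corollary}[No feasibility interval and no time grid]
Consider problem (i) of Corollary~\ref{cor:undec} with rational $\varepsilon$, or problem (iii). There is no computable function $t(\tau)$ such that every unschedulable system can miss a deadline before time $t(\tau)$. There is also no computable positive integer $q(\tau)$ such that every unschedulable system can miss a deadline with all release times in $\mathbb Z/q(\tau)$.
\end{corollary}

\begin{proof}
Only boundedly many jobs are released before $t(\tau)$, so Lemma~\ref{lem:finite} would decide the problem. On a given grid there are finitely many drifts in $[0,\varepsilon]$, and each is settled by the test of~\cite{GM10} after scaling. The sporadic problem on a given grid is a finite-state reachability problem. Either function would thus contradict Corollary~\ref{cor:undec}.
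\end{proof}

\section{Conclusion}\label{sec:concl}

Simulation decides the global-EDF schedulability of periodic tasks on identical CPUs when all parameters are known integers. We proved that, in continuous time, neither simulation nor any other algorithm can do so once one period has a tolerance or one task is sporadic. Both questions remain decidable under fixed task priorities.

The constants $n$ and $m$ in our construction are large, and we have not tried to reduce them. Deadlines are missed by very small amounts, so the result does not rule out sufficient tests or tests that allow a speed margin. The construction also relies on the other tasks being strictly periodic. It does not settle the case in which every task is sporadic, or the case of two CPUs.

\end{document}
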